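# Subset vector ARMA selection with oracle properties in high dimensions

Claude

*Autonomous unpublished manuscript*

Chen and Chan stated oracle properties for an adaptive Lasso in scalar ARMA models, and asked about vector models and about Lasso-based weights. Both questions are complicated by exact collinearity between lagged observations and lagged innovations. We give a polynomial-time selection method for $k$-variate ARMA models in which $k$ may far exceed the sample size $T$. We assume summability of the model's filters, its innovation covariance and their inverses, together with a fourth-moment condition. Each equation must have at most $\log T$ terms, well-conditioned true regressors, and a margin over simpler rival equations. The method then finds the nonzero coefficients of all equations with probability tending to one. For bounded sparsity and orders and $k\ge\log T$, the margin need only exceed the minimax order $(\log k/T)^{1/2}$ by an arbitrarily slowly diverging factor. If $\log k$ is at most a suitable power of $T$, the estimates are asymptotically normal and attain the Gaussian information bound of the model with known zeros. No restricted eigenvalue or irrepresentable condition is used. We also show that Lasso-based weights can be inconsistent for a scalar ARMA(1,1) process.

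AMS 2000 subject classifications: Primary 62M10; secondary 62F12, 62J07.

Keywords and phrases: Efficiency, Matching pursuit, Oracle properties, Singular design, Sparsity, VARMA models.

## 1. INTRODUCTION

Let $\{y_t\}$ be a stationary, mean zero process in $\mathbb R^k$ that follows the vector autoregressive moving-average (VARMA) model

$$\Phi(B)y_t=\Theta(B)\epsilon_t,\qquad \Phi(z)=I-\sum_{l=1}^p\Phi_lz^l,\quad \Theta(z)=I+\sum_{l=1}^q\Theta_lz^l. \tag{1}$$

Here $B$ is the backshift operator, the innovations $\epsilon_t$ have covariance $\Sigma$, and $p,q$ are upper bounds on the orders. From $y_1,\dots,y_T$ we wish to find the nonzero coefficients, and to estimate them as accurately as if their positions were known.

For $k=1$ and fixed $p,q$, Chen and Chan [6] replaced the innovations by the long-autoregression residuals of Hannan and Rissanen [10] and applied the adaptive Lasso. Their Theorem 3.7 asserts selection consistency and asymptotic normality. It needs two corrections, which Section 4 explains: the design is singular when both orders are overfitted, and the stated limiting covariance is not attainable in general. Chan, Ling and Yau [5] later obtained efficient oracle estimators for scalar models, including nonstationary ones.

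In high dimensions, oracle properties are known for pure vector autoregressions [12]. For VARMA models the closest work is that of Wilms, Basu, Bien and Matteson [16]. They bound the error of a two-stage convex estimator relative to a representation that minimizes the penalty, which need not be the sparsest one. Zheng [17] gives error bounds for a different infinite-order model. Paulin and Elvira [13] recover the AR($\infty$) representation in fixed dimension. To our knowledge, neither exact recovery of the nonzero coefficients nor efficient limit theory has been established for VARMA models with $k>T$.

The main obstacle is collinearity. If one equation of (1) has orders below $p$ and $q$, its lagged version is an exact and sparse linear relation among the candidate regressors. In a sparse system this can occur even when $p$ and $q$ are the true orders. Restricted eigenvalue conditions then fail, and Proposition 4.3 shows that an $L_1$ penalty can discard a true term.

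We keep the long autoregression of [6] but replace the penalty by a search. Under the summability, moment, sparsity and separation assumptions of Section 3.1, Theorem 3.5 gives both oracle properties, with the efficient variance. The dimension may be as large as $\exp(T^\gamma)$ for a suitable $\gamma>0$. For $k=1$ the theorem covers every model in [6], including the overfitted ones.

Two ideas are used. First, a branching version of matching pursuit reaches the true equation when only its true regressors are well conditioned, and our bound on the size of the search does not involve $k$. Second, a stopped iteration, started from an exactly unbiased linear correction, attains the information bound. It needs no sparsity assumption on the inverse information matrix, of the kind used in debiasing methods [15].

Several ingredients are borrowed. Tree searches for matching pursuit appear in [11, 14]. Our first step is a variant of the linear program of Han, Lu and Liu [9]. Covariance thresholding is from [3], and a final likelihood correction goes back to [10].

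## 2. A BRANCHING PROCEDURE FOR SUBSET VARMA SELECTION

Put $d=\max(p,q)\ge1$, $\Xi=\Theta^{-1}$, $\Pi=\Xi\Phi$, $\Psi=\Pi^{-1}$ and $\Omega=\Sigma^{-1}$. Let $U=\sum_lU_lz^l$ be a series with matrix or row coefficients. Then $[U]_+$ retains its positive powers, $U^{[n]}$ retains the powers $|l|\le n$, and $U^\dagger=\sum_lU_l^\top z^{-l}$. The norms $|U|_1,|U|_2,|U|_\infty$ and the inner product $\langle U,V\rangle$ run over all entries of all coefficients.

Each equation has $k(p+q)$ candidate terms. Term $a$ equals $x_a(B)y_t$, where $x_a=z^le_j^\top$ for the term $y_{j,t-l}$ and $x_a=z^le_j^\top\Pi$ for the term $\epsilon_{j,t-l}$. A coefficient vector $\tau$ represents equation $i$ exactly when

$$R_i(\tau)=e_i^\top(I-\Pi)-\sum_a\tau_ax_a$$

vanishes. Let $\tau_i^*$ be row $i$ of $(\Phi_1,\dots,\Phi_p,\Theta_1,\dots,\Theta_q)$, and let $\mathcal A_i$ be its support. We are given a bound $s\ge\max_i|\mathcal A_i|$. Write $\mathcal A=\{(i,a):a\in\mathcal A_i\}$.

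An equation can have several representations, so a rule must name the target. Fix a total order $\prec$ on sets of at most $s$ terms, in which every set precedes its proper supersets. The *size rule* compares cardinalities. The *lag rule* compares largest lags and then cardinalities. Both break ties lexicographically. We take (1) to be written with the first representation of each equation.

For $h\in\mathbb R^{\mathcal A}$, let $H(h)$ be the matrix series with $i$th row $\sum_ah_{ia}x_a$. Its transpose is given by $(H^\top V)_{ia}=\langle x_a,e_i^\top V\rangle$. For series $V$ with positive powers only, define

$$\mathcal Xh=\Xi H(h)\Psi\Sigma,\qquad \mathcal X'V=H^\top(\Xi^\dagger\Omega V\Psi^\dagger),\qquad \mathcal LV=(H^\top H)^{-1}H^\top(\Theta V\Omega\Pi). \tag{2}$$

Then $\mathcal L\mathcal X=I$, and $\mathcal X'$ is the adjoint of $\mathcal X$ for the inner product $\langle V,W\rangle_\Omega=\langle V,\Omega W\Omega\rangle$. The derivative of the residual $\Theta(B)^{-1}\Phi(B)y_t$ in direction $h$ is $-\{\Xi H(h)\}(B)y_t$. Hence

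$$\mathcal I=\mathcal X'\mathcal X$$

is the Fisher information per observation of the Gaussian model in which $\mathcal A$ is known.

The tuning parameters are an integer $L$ and a slowly diverging $\omega$. Put

$$n=\lceil d\log^2T\rceil,\quad N=T-2n,\quad \delta=\{\log(kn)/T\}^{1/2},\quad \lambda=\omega^2\delta,\quad \nu=\omega^3\delta.$$

Sums over $t$ run over $2n<t\le T$ unless stated otherwise. The procedure has three steps.

**I. Long autoregression.** Let $\hat F=\sum_{|l|\le n}\hat\Gamma_lz^l$, where $\hat\Gamma_l=N^{-1}\sum_ty_ty_{t-l}^\top$ for $l\ge0$ and $\hat\Gamma_{-l}=\hat\Gamma_l^\top$. Row $i$ of $\hat\Pi$ minimizes $|u|_1$ over $u=e_i^\top+\sum_{l=1}^nu_lz^l$, subject to $|[u\hat F]_+|_\infty\le\lambda$. Define $\hat x_a$ and $\hat R_i$ with $\hat\Pi$ in place of $\Pi$.

**II. Search.** For each equation $i$, grow a tree of supports from the empty set.

1. At a node $J$, let $\tau^J$ be the shortest minimizer of $|\hat R_i(\tau)|_2$ among vectors supported in $J$.
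2. Rank the terms $a\notin J$ by decreasing $|\langle\hat x_a,\hat R_i(\tau^J)\rangle|$. For each $l$ with $1\le l\le s-|J|$, create a child by adding any $l$ terms whose ranks are at most $Ll$.
3. Accept $J$ if $|\tau^J|_1\le\omega$ and $|\hat R_i(\tau^J)|_\infty\le\nu$.

Let $\hat{\mathcal A}_i$ be the first accepted node under $\prec$, and let $\tilde\tau_i$ be its fit.

**III. Refinement.** From $\tilde\tau$ form $\tilde\Phi,\tilde\Theta$ and the corresponding power series $\tilde\Xi,\tilde\Pi,\tilde\Psi$, each cut at lag $n$. Put

$$\tilde\epsilon_t=\tilde\Pi(B)y_t,\qquad \tilde S_l=N^{-1}\sum_t\tilde\epsilon_t\tilde\epsilon_{t-l}^\top,\qquad \tilde S=\sum_{l=1}^n\tilde S_lz^l.$$

Obtain $\tilde\Sigma$ from $\tilde S_0$ by zeroing the entries of modulus at most $\nu$, and let $\tilde\Omega=\tilde\Sigma^{-1}$. Substitute these estimates and $\hat{\mathcal A}$ in (2). With $\eta=1/\log T$ and $m=\lceil\log^{3/2}T\rceil$, compute

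$$g_0=\tilde{\mathcal L}\tilde S,\qquad g_{j+1}=g_j+\eta\tilde{\mathcal X}'(\tilde S-\tilde{\mathcal X}g_j).$$

The estimator is $\hat\tau=\tilde\tau+g_m$ on $\hat{\mathcal A}$ and zero elsewhere. If a step is undefined, its output is set to zero.

## 3. ASYMPTOTIC PROPERTIES OF THE ESTIMATOR

### 3.1 Assumptions and preliminary results

The model and $k,p,q,s$ may depend on $T$. The constants $K\ge1$ and $r\in(0,1)$ are fixed. Let $\mathcal N(U)$ be the largest row or column sum of the matrix with entries $\sum_l|U_{l,ij}|^re^{|l|/(Kd)}$. It is subadditive and submultiplicative.

**A1.** The power series $\Phi,\Phi^{-1},\Theta,\Theta^{-1}$ and the matrices $\Sigma,\Omega$ all satisfy $\mathcal N(\cdot)\le K$.

**A2.** The sequence $\{\epsilon_t\}$ is strictly stationary, with natural filtration $\mathcal F_t$. It satisfies $E(\epsilon_t|\mathcal F_{t-1})=0$ and $E(\epsilon_t\epsilon_t^\top|\mathcal F_{t-1})=\Sigma$. With $\chi_{jt}=\epsilon_{jt}^4+E(\epsilon_{jt}^4|\mathcal F_{t-1})$,

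$$E\max_{j\le k}\frac1T\sum_{t=1}^T\chi_{jt}\le K.$$

**A3.** We have $\omega\to\infty$, $s\le\omega\le\log T$ and $d\le T/\log^3T$. Let $G=(\langle x_a,x_b\rangle)$. Each principal submatrix $G_{\mathcal A_i}$ has smallest eigenvalue at least $1/K$, and

$$\Delta:=\min\Big(1,\ \min_i\ \inf\{|R_i(\tau)|_\infty:\operatorname{supp}\tau\prec\mathcal A_i\}\Big)\ \ge\ \omega^4\delta.$$

For a fixed model, A1 is stationarity and invertibility, and A2 asks for four moments. In high dimensions, suppose each row and column of $\Phi-I$ and $\Theta-I$ has at most $s_0$ nonzero entries, with absolute sum at most $\rho<1$. Their $\mathcal N$-values are then at most $e^{1/K}s_0^{1-r}\rho^r$, which is below one for $r$ near one and $K$ large. The Neumann series gives A1 if, for example, $\Sigma$ is diagonal with entries bounded away from zero and infinity.

The bound in A2 holds for all $k$ when the components are uniformly bounded. It holds for Gaussian innovations when $\log k\le\sqrt T$, by concentration of the Lipschitz function $(\sum_t\epsilon_{jt}^4)^{1/4}$.

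The eigenvalue condition in A3 is equivalent, up to constants, to the same condition on the covariance of the true regressors. The full matrix $G$ may be singular. The margin $\Delta$ is positive exactly when each $\mathcal A_i$ is the first representation. Section 4 gives classes that satisfy A3.

Below, $C$ depends only on $K$ and $r$, and inequalities are asserted for large $T$. Let $w_l=(1+|l|/n)^2$, and let $\|U\|$ be the largest row or column sum of the matrix $(\sum_lw_l|U_{l,ij}|)$. This norm is submultiplicative, and the Schur test gives

$$|UV|_\kappa\le\|U\|\,|V|_\kappa,\qquad |VU|_\kappa\le|V|_\kappa\|U\|,\qquad \kappa=1,2,\infty. \tag{3}$$

For a linear map, $\|\cdot\|_\kappa$ is the operator norm induced by $|\cdot|_\kappa$.

The autocovariance series of $y_t$ is $F=\Psi\Sigma\Psi^\dagger$. Note that $\sum|u_j|\le(\sum|u_j|^r)^{1/r}$ and $w_l\le Ce^{|l|/(2Kd)}$. Thus every series in A1, and each of $\Pi,\Psi,F$, satisfies

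$$\|U\|\le C,\qquad \|U-U^{[n/4]}\|\le T^{-2}. \tag{4}$$

In particular $\|G\|_2\le C$ and $|x_a|_1\le C$. Deleting a true term produces a support that precedes $\mathcal A_i$, so

$$|\tau^*_{ia}|\ge\Delta/C\ge\omega\nu/C\qquad\text{for }(i,a)\in\mathcal A. \tag{5}$$

Also $s\lambda\le\nu\le1/\omega\to0$.

For $u,v\ge0$ define

$$S(u,v)=N^{-1}\sum_t\epsilon_{t-u}\epsilon_{t-v}^\top-\Sigma1_{\{u=v\}},\qquad \Lambda=\sup_{u,v}\frac{|S(u,v)|_\infty}{w_uw_v}.$$

For any matrix power series $A,A'$, random or not, and $0\le l\le n$,

$$N^{-1}\sum_t\{A(B)\epsilon_t\}\{A'(B)\epsilon_{t-l}\}^\top=(A\Sigma A'^\dagger)_l+\sum_{u,v}A_uS(u,v+l)A_v'^\top. \tag{6}$$

The entries of the last sum are at most $4\|A\|\|A'\|\Lambda$ in modulus.

**Lemma 3.1.** *Under A1–A3, $E\Lambda\le C\delta$.*

*Proof.* Restrict $u$ to $[\alpha n,(\alpha+1)n)$ and $v$ to $[\beta n,(\beta+1)n)$, for integers $\alpha,\beta\ge0$. Each of the $k^2n^2$ entries $Z$ of the matrices $NS(u,v)$ is a sum of martingale differences for the filtration $\mathcal F_{t-\min(u,v)}$. Let $Q_Z$ be the sum of their squares and their conditional variances. For an $(i,j)$ entry,

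$$Q_Z\le C\sum_t(1+\chi_{i,t-u}+\chi_{j,t-v}).$$

The times $t-u$ lie in one interval of length $T$, as do the times $t-v$. So A2 gives $E\max_ZQ_Z\le CT$.

As in [2], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give $E\exp(\pm cZ-c^2Q_Z/2)\le1$ for $c>0$. Summing over $Z$ and the signs, and applying Jensen's inequality, we get

$$c\,E\max_Z|Z|\le\log(2k^2n^2)+Cc^2T.$$

With $c=\delta$ this yields $E\max_Z|Z|/N\le C\delta$. Multiply by $(1+\alpha)^{-2}(1+\beta)^{-2}$ and sum over $\alpha,\beta$. □

The event $\mathcal E=\{\Lambda\le\omega\delta\}$ therefore has probability at least $1-C/\omega$.

### 3.2 Oracle properties

The next three lemmas assume A1–A3 and are deterministic statements on $\mathcal E$.

**Lemma 3.2.** *On $\mathcal E$, $\max_i|e_i^\top\hat\Pi|_1\le C$ and $|\hat\Pi-\Pi|_\infty\le C\lambda$.*

*Proof.* By (4) and (6), $|\hat F-F|_\infty\le C\omega\delta$. Also $[\Pi F]_+=[\Sigma\Psi^\dagger]_+=0$. Hence $|[\Pi^{[n]}\hat F]_+|_\infty\le C\omega\delta\le\lambda$, so the rows of $\Pi^{[n]}$ are feasible in Step I. This proves the first bound.

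It follows that $V=[(\hat\Pi-\Pi)F]_+=[\hat\Pi F]_+$ satisfies $|V|_\infty\le C\lambda$. Write $(\hat\Pi-\Pi)F=V+V_-$, and multiply on the right by $\Pi^\dagger$. The left side becomes $(\hat\Pi-\Pi)\Psi\Sigma$, which has only positive powers, while $V_-\Pi^\dagger$ has none. Therefore

$$\hat\Pi-\Pi=[V\Pi^\dagger]_+\,\Omega\Pi,$$

and (3) completes the proof. □

**Lemma 3.3.** *There is $L_0=L_0(K,r)$ such that, for $L\ge L_0$ and on $\mathcal E$, $\hat{\mathcal A}=\mathcal A$ and $|\tilde\tau-\tau^*|_\infty\le C\sqrt s\,\lambda$.*

*Proof.* Fix $i$. By Lemma 3.2, $|\hat x_a|_1\le C$ and $|\hat x_a-x_a|_\infty\le C\lambda$. Moreover, for every $\tau$,

$$|\hat R_i(\tau)|_1\le C(1+|\tau|_1),\qquad |\hat R_i(\tau)-R_i(\tau)|_\infty\le C\lambda(1+|\tau|_1). \tag{7}$$

The Gram matrix $\hat G$ of the $\hat x_a$ is within $C\lambda$ of $G$ entrywise. Since $s\lambda\to0$, the eigenvalues of $\hat G_J$ lie in $[1/(2K),C]$ for all $J\subseteq\mathcal A_i$. For such $J$ we thus have $|\tau^J|_2\le C$ and $|\tau^J|_1\le C\sqrt s$.

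We first show that the tree contains $\mathcal A_i$. Let $J\subsetneq\mathcal A_i$ be a node. Put

$$h=\tau_i^*-\tau^J,\qquad c_a=\langle x_a,R_i(\tau^J)\rangle=(Gh)_a,\qquad \hat c_a=\langle\hat x_a,\hat R_i(\tau^J)\rangle.$$

By (7), $e:=|\hat c-c|_\infty\le C\sqrt s\,\lambda$. Since $h$ is supported in $\mathcal A_i$,

$$|c_{\mathcal A_i}|_2\ge|h|_2/K,\qquad |c|_2\le\|G\|_2|h|_2.$$

Let $j_1<\dots<j_f$ be the ranks of the terms in $\mathcal A_i\setminus J$, and suppose $j_l>Ll$ for every $l$. Then $\hat c_a^2$ at rank $j_l$ is at most its average over the ranks $L(l-1)+1,\dots,Ll$. The normal equations give $\hat c_J=0$. Summing over $l$, we find

$$|\hat c_{\mathcal A_i}|_2\le L^{-1/2}\big(|c|_2+\sqrt{Lf}\,e\big).$$

Consequently

$$\big(K^{-1}-L^{-1/2}\|G\|_2\big)|h|_2\le2\sqrt s\,e\le C\nu.$$

If $L\ge4K^2\|G\|_2^2$, this gives $|h|_2\le C\nu$. That contradicts (5), because $J$ omits a true term. So $j_l\le Ll$ for some $l$, and adding the terms of ranks $j_1,\dots,j_l$ gives a child contained in $\mathcal A_i$. By induction, $\mathcal A_i$ is a node.

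Next take $J=\mathcal A_i$. The entries of $\hat G_J(\tau^J-\tau_i^*)$ are $\langle\hat x_a,\hat R_i(\tau_i^*)\rangle$. They are at most $C\lambda$ in modulus, by (7) and $|\tau_i^*|_1\le C$. Hence $|\tau^J-\tau_i^*|_2\le C\sqrt s\,\lambda$, and $|\hat R_i(\tau^J)|_\infty\le C\sqrt s\,\lambda\le\nu$. Also $|\tau^J|_1\le C\sqrt s\le\omega$, so $\mathcal A_i$ is accepted.

Finally, (7) shows that every accepted node $J$ has $|R_i(\tau^J)|_\infty\le C\nu<\Delta$. Such a node cannot precede $\mathcal A_i$. □

From now on let $L\ge L_0$, and put $\zeta=\nu^{1-r}$ and $S=\sum_{l=1}^nS(0,l)z^l$. If $\Xi,\Pi,\Psi$ are cut at lag $n/4$ in (2), then $\mathcal Xh$ has degree at most $n$. So (3) and (4) give

$$|\mathcal Xh-(\mathcal Xh)^{[n]}|_\kappa\le CT^{-2}|h|_\kappa,\qquad\kappa=2,\infty. \tag{8}$$

**Lemma 3.4.** *On $\mathcal E$, each of $\tilde\Theta,\tilde\Xi,\tilde\Pi,\tilde\Psi,\tilde\Sigma,\tilde\Omega$ is within $C\zeta$ of its true value in $\|\cdot\|$. With $h=\tilde\tau-\tau^*$,*

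$$|\tilde S-S+\mathcal Xh|_\infty\le C\nu\zeta,\qquad |\tilde S|_\infty\le C\nu.$$

*Proof.* Lemma 3.3 and (5) give $|h_{ia}|\le\min(\nu,|\tau_{ia}^*|)\le\zeta|\tau_{ia}^*|^r$. By A1, $\|\tilde\Phi-\Phi\|+\|\tilde\Theta-\Theta\|\le C\zeta$. Neumann series and (4) extend this bound to $\tilde\Xi,\tilde\Pi,\tilde\Psi$.

The residuals are $\tilde\epsilon_t=\{I+D(B)\}\epsilon_t$, where $D=(\tilde\Pi-\Pi)\Psi$ has only positive powers and $\|D\|\le C\zeta$. The identity

$$\tilde\Theta^{-1}\tilde\Phi-\Pi=-\tilde\Theta^{-1}H(h)$$

shows that $|D|_\infty\le C\sqrt s\,\lambda=o(\nu)$. It also shows that $D$ agrees with $-\tilde\Theta^{-1}H(h)\Psi$ up to lag $n$. Apply (6) with $A=A'=I+D$, and use $|D\Sigma D^\dagger|_\infty\le C\nu\zeta$. For $0\le l\le n$ we obtain, uniformly over the entries,

$$\tilde S_l=\Sigma1_{\{l=0\}}+D_l\Sigma+S(0,l)+O(\nu\zeta).$$

Replacing $\tilde\Theta^{-1}$ by $\Xi$ in $D_l$ costs at most $C\nu\zeta$. Together with (8), this proves the two displayed claims.

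For $l=0$ we get $|\tilde S_0-\Sigma|_\infty\le\nu/2$. Thresholding at $\nu$ then gives $|\tilde\Sigma_{ij}-\Sigma_{ij}|\le\min(|\Sigma_{ij}|,3\nu/2)\le C\zeta|\Sigma_{ij}|^r$. Hence $\|\tilde\Sigma-\Sigma\|\le C\zeta$, and a Neumann series handles $\tilde\Omega$. □

**Theorem 3.5 (Oracle properties).** *Suppose A1–A3 hold and $L\ge L_0(K,r)$.*

*(i) Asymptotic normality: Suppose also that $\log k\le T^\gamma$ for a fixed $0<\gamma<(1-r)/(2-r)$. For any nonrandom $b=b_T\in\mathbb R^{\mathcal A}$ with $|b|_2=1$ and $|b|_1\le\log T$,*

$$\frac{\sqrt T\,b^\top(\hat\tau_{\mathcal A}-\tau^*_{\mathcal A})}{(b^\top\mathcal I^{-1}b)^{1/2}}\to_dN(0,1).$$

*(ii) Selection consistency: $P(\hat{\mathcal A}=\mathcal A)\ge1-C/\omega\to1$.*

*(iii) Cost: Step II makes at most $(2eL)^s$ least squares fits per equation. For fixed $L$ and either rule of Section 2, the whole procedure takes time polynomial in $k$ and $T$.*

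*Proof.* Part (ii) follows from Lemmas 3.1 and 3.3.

For (iii), there are at most $\binom{Ll}{l}\le(eL)^l$ ways to add $l$ terms at a node. An integer $f\ge1$ has $2^{f-1}$ compositions. So the tree has at most $1+\sum_{f=1}^s2^{f-1}(eL)^f\le(2eL)^s$ nodes, and $s\le\log T$. Step I consists of $k$ linear programs in $O(kn)$ variables. Step III makes polynomially many operations on matrix polynomials of degree $O(n)$.

We turn to (i). The matrix $H^\top H$ is block diagonal with blocks $G_{\mathcal A_i}$. By A3, (3) and (4), the eigenvalues of $\mathcal I$ therefore lie in $[1/C,C]$, and $\|\mathcal X\|_2+\|\mathcal X'\|_2+\|\mathcal L\|_2\le C$. Put $\mathcal P=I-\eta\mathcal I$ and

$$\mathcal M=\mathcal P^m\mathcal L+\eta\sum_{j<m}\mathcal P^j\mathcal X'=\mathcal I^{-1}\mathcal X'+\mathcal P^m(\mathcal L-\mathcal I^{-1}\mathcal X').$$

The second expression gives

$$\mathcal M\mathcal X=I,\qquad \|\mathcal M-\mathcal I^{-1}\mathcal X'\|_2\le Ce^{-m\eta/C}\to0. \tag{9}$$

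Let $\tilde{\mathcal M}$ be the plug-in version of the first expression, so that $g_m=\tilde{\mathcal M}\tilde S$.

In the norm $\|\cdot\|_\infty$, the maps $H,H^\top,\mathcal X,\mathcal X',\mathcal I$ are bounded by $C$. On $\mathcal E$ their plug-in errors are at most $C\zeta$, by Lemma 3.4. Also $\|(H^\top H)^{-1}\|_\infty\le K\sqrt s$, and $\zeta$ is at most a negative power of $T$. It follows that $\|\mathcal L\|_\infty\le C\sqrt s$ and $\|\tilde{\mathcal L}-\mathcal L\|_\infty\le Cs\zeta$. For $j\le m$, telescoping gives

$$\|\mathcal P^j\|_\infty\le e^{Cm\eta},\qquad \|\tilde{\mathcal P}^j-\mathcal P^j\|_\infty\le Cm\eta\zeta e^{Cm\eta}.$$

Since $m\eta=O(\sqrt{\log T})$, we conclude that

$$\|\mathcal M\|_\infty\le T^{o(1)},\qquad \|\tilde{\mathcal M}-\mathcal M\|_\infty\le T^{o(1)}\zeta.$$

Combining these bounds with Lemma 3.4 and $\mathcal M\mathcal X=I$ gives, on $\mathcal E$,

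$$|\hat\tau_{\mathcal A}-\tau^*_{\mathcal A}-\mathcal MS|_\infty\le T^{o(1)}\nu^{2-r}\le T^{o(1)-(1-\gamma)(2-r)/2}.$$

As $(1-\gamma)(2-r)>1$, the right side is $o(T^{-1/2}/\log T)$. It remains to find the limit law of $b^\top\mathcal MS$.

Write $b^\top\mathcal MS=\langle V,S\rangle_\Omega$, where $V$ is nonrandom and has only the powers $1,\dots,n$. By (8) and (9), $|V-\mathcal X\mathcal I^{-1}b|_2\to0$. Hence

$$\langle V,V\rangle_\Omega=b^\top\mathcal I^{-1}b+o(1).$$

The series $W=\Omega V\Omega$ satisfies $|W|_1\le|b|_1\|\mathcal M\|_\infty\le T^{o(1)}$, and

$$b^\top\mathcal MS=N^{-1}\sum_t\xi_t,\qquad \xi_t=\epsilon_t^\top Z_t,\qquad Z_t=\sum_{l=1}^nW_l\epsilon_{t-l}.$$

The $\xi_t$ are martingale differences. Their average conditional variance is

$$N^{-1}\sum_tZ_t^\top\Sigma Z_t=\langle V,V\rangle_\Omega+O(|W|_1^2\Lambda)=b^\top\mathcal I^{-1}b+o_p(1).$$

For $l\ge1$, two applications of Hölder's inequality give

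$$E|\epsilon_{it}\epsilon_{j,t-l}|^{8/3}\le E\big\{\Sigma_{ii}^{2/3}E(\epsilon_{it}^4|\mathcal F_{t-1})^{1/3}|\epsilon_{j,t-l}|^{8/3}\big\}\le C.$$

By Minkowski's inequality, $\sum_tE|\xi_t/\sqrt N|^{8/3}\le T^{-1/3+o(1)}\to0$. A martingale difference array whose conditional variances sum to one in the limit, in probability, and which satisfies Lyapunov's condition is asymptotically standard normal [8, Section 3.2]. Since $N/T\to1$, part (i) follows. □

## 4. EXAMPLES AND LIMITS OF SELECTION

Take any fixed scalar model of [6], with $s=p+q$ and the lag rule. By coprimality, every other representation has the form $(g\Phi,g\Theta)$ with $g$ a nonconstant polynomial, and so has a larger maximal lag. Thus $\Delta$ is a positive constant. The true regressors are linearly independent, since otherwise one could be removed. Theorem 3.5 therefore applies for any fixed upper bounds $p,q$. The same reasoning covers every fixed stationary and invertible VARMA model that satisfies A2 and is written in its first representation.

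In growing dimension, A3 can be verified for the following classes. The second includes diagonal forms of the type studied in [7].

**Proposition 4.1.** *Assume A1. In each case below, the eigenvalues of all $G_{\mathcal A_i}$ are bounded away from zero uniformly in $k$.*

*(a) Suppose $\Phi_l=\Theta_l=0$ for $l\ge2$, $\|(\Phi_1+\Theta_1)^{-1}\|\le K$, and the lag rule is used. Then $\Delta\ge\min_{\mathcal A}|\tau^*_{ia}|/C$.*

*(b) Suppose $\Theta$ or $\Phi$ is diagonal, $s$ is bounded, the coefficients belong to a fixed finite set, and each $\mathcal A_i$ is the first representation. Then $\Delta$ is bounded away from zero.*

*Proof.* (a) Let $h=(u,v)$ involve only lag-one AR and MA terms. Then

$$\sum_ah_ax_a=(u+v)^\top z-v^\top(\Phi_1+\Theta_1)z^2+\cdots.$$

So $|\sum_ah_ax_a|_\kappa\ge|h|_\kappa/C$ for $\kappa=2,\infty$. Any support preceding $\mathcal A_i$ involves only lag one and omits a true term. Both claims follow.

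(b) Let $\Theta$ be diagonal, and fix $i$ and $J$ with $|J|\le s$. Let $g$ be the product of the $\Theta_{jj}$ over $j=i$ and the series that occur in $J$. Then $|g|_1$ is bounded. The rows $g\,e_i^\top(I-\Pi)$ and $gx_a$, $a\in J$, are polynomials with boundedly many nonzero coefficients, all from one finite set.

After common zero positions are deleted, only finitely many problems $\min_\tau|gR_i(\tau)|_\infty$ can arise. The minimum is positive when $J\prec\mathcal A_i$. Likewise only finitely many Gram matrices of the $gx_a$ arise. For $J=\mathcal A_i$ they are nonsingular, since otherwise a term could be removed. The inequality $|gu|_\kappa\le|g|_1|u|_\kappa$ now gives both claims. If $\Phi$ is diagonal, first multiply all rows by $\Psi$ and then argue in the same way. □

When $s$ and $d$ are bounded and $k\ge\log T$, the margin required in A3 is $(\log k/T)^{1/2}$ times an arbitrarily slowly diverging factor. No method can reduce this order.

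**Proposition 4.2.** *Let $k\to\infty$ with $\log k\le\sqrt T$. There is a family of Gaussian models satisfying A1, A2 and the eigenvalue condition of A3, with $\Delta=\{\log(k-1)/T\}^{1/2}$, over which every selection method has worst-case success probability at most $1/2+o(1)$.*

*Proof.* Take $p=s=1$, $q=0$ and $\Sigma=I$. In model $j\in\{2,\dots,k\}$, let $y_{1t}=\vartheta y_{j,t-1}+\epsilon_{1t}$ and let the other series be white noise. Then $G=I$ and $\Delta=\vartheta$. The Kullback–Leibler divergence of each model from white noise is at most $T\vartheta^2/2$. With $\vartheta^2=\log(k-1)/T$, Fano's inequality bounds the average success probability by $1/2+\log2/\log(k-1)$. □

We now return to the question of Lasso-based weights raised in [6]. Consider the scalar model

$$(1+aB)y_t=(1+bB)\epsilon_t,\qquad 0<a<b<1,$$

under A2, with $p=q=2$. Let $X$ have rows $(y_{t-1},y_{t-2},\epsilon_{t-1},\epsilon_{t-2})$. Then $\tau^*=(-a,0,b,0)^\top$, and $Xv=0$ for $v=(-1,-a,1,b)^\top$. The limit of $X^\top X/T$ is thus singular, contrary to Lemma 3.4 of [6]. By coprimality, $v$ spans its null space.

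**Proposition 4.3.** *In this model, let $\check\tau$ minimize $|y-\hat X\tau|_2^2+\mu_T|\tau|_1$. Suppose $\mu_T/\sqrt T\to\infty$, $\mu_T/T\to0$ and $|\hat X-X|_2=o_p(\mu_T/\sqrt T)$. Then $P(\check\tau_1=0)\to1$. Hence an adaptive Lasso with weights $|\check\tau_j|^{-c}$, $c>0$, omits the true term $y_{t-1}$ with probability tending to one.*

*Proof.* The function

$$|\tau^*+xv|_1=|a+x|+|b+x|+(a+b)|x|$$

has its unique minimum at $x=-a$. The corresponding vector is $\tau^0=(0,a^2,b-a,-ab)^\top$. The assumptions give $\hat X^\top(y-\hat X\tau^0)=o_p(\mu_T)$. Comparing the objective at $\check\tau$ and $\tau^0$, and writing $u=\check\tau-\tau^0$, we get

$$|\hat Xu|_2^2+\mu_T|\check\tau|_1\le\mu_T|\tau^0|_1+o_p(\mu_T)|u|_1.$$

So $|\check\tau|_1\le|\tau^0|_1+o_p(1)$ and $|\hat Xu|_2^2/T\to_p0$. It follows that $\check\tau\to_p\tau^0$.

The optimality conditions make $g=2\hat X^\top(y-\hat X\check\tau)/\mu_T$ a subgradient of $|\cdot|_1$ at $\check\tau$. With probability tending to one, $(g_2,g_3,g_4)=(1,1,-1)$. Since $Xv=0$ and $|y-\hat X\check\tau|_2\le|y|_2$, we have $v^\top g=o_p(1)$. Thus $g_1\to_p1-a-b\in(-1,1)$, which forces $\check\tau_1=0$. □

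The proposition applies when the true innovations are used. It also applies to the residuals of [6] with $\mu_T=T^c$, $1/2<c<1$, because the bounds quoted in Section 3.1 of that paper make $|\hat X-X|_2$ at most a power of $\log T$. It does not address a Lasso tuned by BIC.

Finally, the covariance in Theorem 3.5 differs from the one stated in [6]. For a Gaussian MA(2) model with $p=0$, the latter is the identity matrix. The inverse information has the eigenvalue $1-\Theta_2^2+|\Theta_1|(1-\Theta_2)$ [4, Section 8.8], which exceeds one near $(\Theta_1,\Theta_2)=(0.5,0.1)$. An asymptotic variance can fall below the information bound only on a Lebesgue null set of parameters [1], so the stated limit cannot hold in general. The gap is the third term in equation (11) of [6], which their Lemma 3.3 does not control.

## 5. CONCLUSION

Under A1–A3, exact subset selection remains possible for vector ARMA models with many more series than observations, although the candidate regressors are exactly collinear. Efficient estimation is possible as well when $\log k$ is at most a suitable power of $T$.

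The results are asymptotic, and we have made no numerical study. The search is exponential in the number of terms per equation, which we limit to $\log T$. Assumption A1 excludes unit roots and strong common factors. It would be useful to relax these restrictions and to choose $\omega$ and $L$ from the data.
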